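# Reward Metrics for Teams: Tight Limits on How Well a Distance Can Track Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnt reward function is useful if optimising it causes little regret under the true reward. STARC metrics estimate this regret by a distance, and for a single agent one of them is accurate to within a factor of 2. In this paper we determine how accurate any such distance can be for a team of $n$ agents who randomise independently. We give a two-state game in which every pseudometric leaves a factor of at least $\kappa_n=(2^{n-1}-\gamma)/(1-\gamma)$ between its upper and lower regret bounds. We also show that a STARC metric achieves $(1+O(2^{-n/2}))\kappa_n$ in every finite game. We then consider one-state games whose rewards are sums of $k$-agent interactions. Here the best factor for norm-based STARC metrics is $\Theta(n)$ for each fixed $k\ge2$. For pairwise interactions, the best factor for arbitrary pseudometrics is $\Theta(\sqrt n)$. Norm-based STARC metrics are thus asymptotically optimal for general teams, but can be improved quadratically for pairwise rewards.

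## 1 Introduction

To evaluate a reward learning algorithm, we need to measure how far its output is from the true reward. Skalse et al. (2024) require such a measure to be *sound* and *complete*, meaning that constant multiples of it bound worst-case regret from above and below. They prove that STARC metrics have both properties, and that all pseudometrics with both properties are bilipschitz equivalent. They conclude that little room for improvement remains, and suggest multi-agent environments as a next step.

Bilipschitz equivalence says nothing about the size of the constants. Their ratio, which we call the *distortion*, determines how much a distance tells us about regret. For one agent it can be kept at 2, because the set of occupancy measures is convex. If several agents randomise independently, this set is no longer convex. Two very different rewards might then rank all available policies almost identically.

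We determine how much this costs. The table gives the best achievable distortion in the worst finite game, with no restriction on the number of actions.

| Setting | Norm-based STARC metrics | Arbitrary pseudometrics |
|---|---|---|
| All team games | $(1+O(2^{-n/2}))\,\kappa_n$ | $(1+O(2^{-n/2}))\,\kappa_n$ |
| One state, interactions of fixed order $k\ge2$ | $\Theta(n)$ | $\Omega(n^{1-1/k})$ and $O(n)$ |
| One state, pairwise interactions | $\Theta(n)$ | $\Theta(\sqrt n)$ |

### 1.1 Related Work

EPIC (Gleave et al., 2021), DARD (Wulfe et al., 2022) and STARC (Skalse et al., 2024) all concern a single agent. The completeness proof for STARC chooses two policies inside a ball in the occupancy polytope. Independent policies generally fill no such ball, so that proof does not cover teams.

The closest quantitative result is by Li et al. (2026). For policy classes with a compact *convex* occupancy set, they express worst-case loss as the span of the reward error, minimised over rescalings. They deduce that the STARC metric built from the span is within a factor of 2 of regret. We use their minimised span, and our Theorem 2 gives the exact factor by which their identity can fail for teams.

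Fishburn (1976) shows that preferences over independent mixed strategies determine a multilinear utility up to a positive affine transformation. Our upper bounds are stability versions of this fact. Chambers and Echenique (2025) study a different stability question, in which the expected utility axioms hold approximately on a full simplex of lotteries.

We borrow several techniques. Randomising in only one state comes from constrained MDPs (Beutler and Ross, 1985), as does splitting such a policy into deterministic ones (see Feinberg and Rothblum, 2012). Building a metric from chains is classical (Frink, 1937). Lemma 3 is an elementary form of Cartan's minimum modulus estimate, and Appendix B.2 uses the idea behind Voronovskaya's theorem on Bernstein polynomials.

### 1.2 Preliminaries

A *team game* is a finite MDP with discount $\gamma\in(0,1)$, a fixed initial distribution, and action set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$. Unreachable states are deleted. A reward is a function $\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$. A *policy* gives each agent $i$ a map $\mathcal S\to\Delta(\mathcal A_i)$, and the agents sample their actions independently.

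We write $x,y,z$ for policies. We identify a reward with its evaluation function, so $f(x)$ is the expected discounted return of $x$ under the reward $f$. Every deterministic stationary policy of the MDP is available to the team. Hence $f$ attains its extremes at deterministic policies, and these are also its extremes in the MDP.

The *span* of $f$ is $\operatorname{sp}(f)=\max f-\min f$, and $f$ is *trivial* if its span is 0. We put $\hat f=f/\operatorname{sp}(f)$, or $\hat f=0$ if $f$ is trivial. Finally,

$$\kappa_n=\frac{2^{n-1}-\gamma}{1-\gamma}.$$

## 2 The Distortion of a Reward Metric

In this section we define distortion, and introduce the metrics and reward classes that we study.

### 2.1 A Formal Definition of Distortion

**Definition 1.** For a true reward $f$ and a proxy $g$, let

$$\operatorname{loss}(f,g)=\max\{f(x)-f(y): g(y)\ge g(x)\}.$$

For non-trivial $f$, the *worst-case regret* is $\operatorname{Reg}(f,g)=\operatorname{loss}(f,g)/\operatorname{sp}(f)$.

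**Definition 2.** Let $d$ be a pseudometric that vanishes between trivial rewards. Its *distortion* is the infimum of $U/L$ over all $L,U>0$ such that

$$L\cdot d(f,g)\le \operatorname{Reg}(f,g)\le U\cdot d(f,g)$$

for every non-trivial $f$ and every $g$.

Finite distortion is exactly soundness and completeness in the sense of Skalse et al. (2024), applied to the team's policies. Since $d$ is symmetric, any valid $L,U$ satisfy

$$\operatorname{Reg}(g,f)\le (U/L)\operatorname{Reg}(f,g)\quad\text{for all non-trivial }f,g. \tag{1}$$

### 2.2 Examples of Reward Metrics

A STARC metric canonicalises two rewards, normalises them, and measures their distance with an admissible metric. We call it *norm-based* if this last metric is a norm. On non-trivial rewards it then has the form

$$d(f,g)=M\!\left(\frac{f}{N(f)}-\frac{g}{N(g)}\right),$$

where $M$ and $N$ are seminorms that vanish exactly on the trivial rewards. All STARC metrics in the experiments of Skalse et al. (2024) are norm-based.

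Taking $M=N=\operatorname{sp}$ gives the *span metric* $d_{\rm sp}(f,g)=\operatorname{sp}(\hat f-\hat g)$. If $g(y)\ge g(x)$ and $\lambda\geq0$, then $f(x)-f(y)\le (f-\lambda g)(x)-(f-\lambda g)(y)$. Therefore

$$\operatorname{loss}(f,g)\le \min_{\lambda\ge0}\operatorname{sp}(f-\lambda g),\qquad \operatorname{Reg}(f,g)\le d_{\rm sp}(f,g). \tag{2}$$

For our second example, let $e(f,g)=\min\{\operatorname{Reg}(f,g),\operatorname{Reg}(g,f)\}$. The *chain metric* on a class of rewards is

$$d_{\rm ch}(f,g)=\inf\sum_{j=0}^{T-1} e(q_j,q_{j+1}),$$

where the infimum is over finite sequences $g=q_0,\dots,q_T=f$ of non-trivial rewards in the class. Trivial rewards are placed at distance 0 from each other and 1 from all others. This is a pseudometric, and $d_{\rm ch}\le\operatorname{Reg}$.

If $g$ is trivial and $f$ is not, then $\operatorname{Reg}$, $d_{\rm sp}$ and $d_{\rm ch}$ all equal 1. We omit this case from the proofs.

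### 2.3 Rewards with Local Interactions

In a one-state game, a reward has *order $k$* if it is a sum of terms that each depend on the actions of at most $k$ agents. Let $\mathcal R_k$ be the space of these rewards. For example, $\mathcal R_2$ consists of the rewards given by coordination graphs.

Each $f\in\mathcal R_k$ is a polynomial of degree at most $k$ on $\prod_i\Delta(\mathcal A_i)$, and is affine in each agent's policy. Distortion *on $\mathcal R_k$* is defined by restricting Definition 2 to $f,g\in\mathcal R_k$.

## 3 Theoretical Results

All proofs are given in the appendices. Our first result applies to every pseudometric, however it is constructed.

**Theorem 1.** *For every $n\ge2$ and $\gamma\in(0,1)$, there is a team game with two states and two actions per agent in which every pseudometric has distortion at least $\kappa_n$.*

For ten agents and $\gamma=0.99$, this is more than 50,000. In the example, play continues for as long as the agents are unanimous. Independent agents cannot divide their time between the two unanimous actions without ending the game quickly. The relative value of these actions therefore has little effect on how policies are ranked.

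The proof uses the asymmetry of regret, but symmetrising regret does not remove the obstacle.

**Proposition 1.** *In the same game, replace $\operatorname{Reg}(f,g)$ by any quantity between $\operatorname{Reg}(f,g)$ and $\operatorname{Reg}(g,f)$. Then every pseudometric has distortion at least $2\kappa_n/\pi$ on the non-trivial rewards.*

We next show that more states and actions cannot make matters substantially worse. The main step is a sharp converse to (2).

**Theorem 2.** *In every team game with $n$ agents, all rewards $f,g$ satisfy*

$$\min_{\lambda\ge0}\operatorname{sp}(f-\lambda g)\le\kappa_n\cdot\operatorname{loss}(f,g).$$

*The constant is the best possible for every $n$ and $\gamma$.*

**Theorem 3.** *In every team game with $n$ agents, the span metric has distortion at most*

$$\min\{2\kappa_n,\ \kappa_n+2\kappa_{\lceil n/2\rceil}+4\}.$$

This is $(1+O(2^{-n/2}))\kappa_n$, uniformly in $\gamma$. No pseudometric can therefore improve even the leading constant of this guarantee. Since the STARC metrics of an MDP are bilipschitz equivalent (Skalse et al., 2024), it also follows that all of them remain sound and complete for teams.

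For rewards of bounded order, the dependence on $n$ becomes linear.

**Theorem 4.** *There is an absolute constant $C$ such that, in every one-state game, the span metric has distortion at most $C^kn$ on $\mathcal R_k$. Conversely, suppose that $2\le k\le n/6$ and each agent has two actions. Then every norm-based STARC metric has distortion at least $2^kn/(80k^3)$ on $\mathcal R_k$.*

Unlike Theorem 1, this lower bound is restricted to norm-based metrics. Our last result shows that the restriction is necessary.

**Theorem 5.** *In every one-state game, the chain metric on $\mathcal R_2$ has distortion $O(\sqrt n)$, with an absolute implied constant. Conversely, suppose that $2\le k<n/2$ and each agent has two actions. Then every pseudometric has distortion at least $\frac12((n-1)/k)^{1-1/k}$ on $\mathcal R_k$.*

This means that, for pairwise rewards in the game with two actions per agent, the best norm-based STARC metric has distortion $\Theta(n)$ and the best pseudometric has distortion $\Theta(\sqrt n)$.

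## 4 Discussion

Soundness and completeness extend from one agent to teams, but their constants do not. In general the best distortion is asymptotic to $2^{n-1}/(1-\gamma)$ as $n$ grows, and a STARC metric attains it. For pairwise rewards, the choice between bilipschitz equivalent metrics changes the exponent of $n$. The definition of STARC permits admissible metrics that are not norms, and Theorem 5 shows that this freedom matters.

Several questions remain open. For fixed $n$, Theorems 1 and 3 differ by a factor of up to 2. For $k\ge3$, we do not know whether distortion $O(n^{1-1/k})$ is achievable, and our constant $C$ is very large. We give no efficient algorithm for the chain metric. Finally, we have used the regret of Skalse et al. (2024), which compares all pairs of policies. Comparing only optimal policies or equilibria is a different problem.

## References

- F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*, 1985.
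- C. P. Chambers and F. Echenique. Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126, 2025.
- E. A. Feinberg and U. G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.*, 2012.
- P. C. Fishburn. Axioms for expected utility in $n$-person games. *Int. J. Game Theory*, 1976.
- A. H. Frink. Distance functions and the metrization problem. *Bull. Amer. Math. Soc.*, 1937.
- A. Gleave, M. Dennis, S. Legg, S. Russell and J. Leike. Quantifying differences in reward functions. *ICLR*, 2021.
- Y. Li, Y. Wang, M. Ruan, H. Shi, C. Chen and L. Song. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277, 2026.
- J. Skalse, L. Farnik, S. R. Motwani, E. Jenner, A. Gleave and A. Abate. STARC: A general framework for quantifying differences between reward functions. *ICLR*, 2024.
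- B. Wulfe et al. Dynamics-aware comparison of learned reward functions. *ICLR*, 2022.

## A Proofs for General Team Games

### A.1 Lower Bounds

The *consensus game* has a start state and an absorbing state, and each agent chooses 0 or 1. At the start state, a unanimous action keeps the game there, and any other action moves it to the absorbing state.

Let $P$ pay $1-\gamma$ when all agents choose 1 at the start state, and nothing otherwise. Define $Q$ likewise for action 0. The deterministic policies give $(P,Q)=(1,0)$, $(0,1)$ and $(0,0)$. In particular, $P,Q\geq0$ and $P+Q\le1$ for every policy.

**Lemma 1.** *Every policy satisfies $\sqrt{PQ}\le1/(2\kappa_n)$.*

*Proof.* Let $p$ and $q$ be the probabilities of the all-1 and all-0 actions at the start state, and let $Z=1-\gamma(p+q)$. Then $P=(1-\gamma)p/Z$ and $Q=(1-\gamma)q/Z$.

By independence, the probabilities of any joint action and its complement have product $pq$, so their sum is at least $2\sqrt{pq}$. Summing over the non-unanimous pairs gives

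$$1-P-Q=\frac{1-p-q}{Z}\ge\frac{(2^n-2)\sqrt{pq}}{Z}=\frac{2^n-2}{1-\gamma}\sqrt{PQ}.$$

Adding $P+Q\ge2\sqrt{PQ}$ gives $1\ge2\kappa_n\sqrt{PQ}$. ∎

*Proof of Theorem 1.* If $(P-Q)(y)\ge(P-Q)(x)$, then $P(x)-P(y)\le Q(x)-Q(y)$. Hence $P(x)-P(y)\le\min\{P(x),Q(x)\}$, and Lemma 1 gives

$$\operatorname{Reg}(P,P-Q)\le1/(2\kappa_n).$$

The policies with values $(0,0)$ and $(0,1)$ are tied under $P$. Since $\operatorname{sp}(P-Q)=2$, they show that $\operatorname{Reg}(P-Q,P)\ge1/2$. Now apply (1). ∎

*Proof of Proposition 1.* For $\theta\in[0,1]$, let $g_\theta=\theta P-(1-\theta)Q$, which has span 1. The deterministic policies show that $\operatorname{Reg}(g_0,g_1)=\operatorname{Reg}(g_1,g_0)=1$.

Suppose that $g_\theta(x)\le g_\theta(y)$ and $g_{\theta'}(x)>g_{\theta'}(y)$. Then $g_t(x)=g_t(y)$ for some $t$ between $\theta$ and $\theta'$. With $u=P(x)-P(y)$ and $v=Q(x)-Q(y)$, this says that $u=(1-t)(u+v)$ and $v=t(u+v)$.

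Thus $u$ and $v$ have the same weak sign, so $|u|\le P$ and $|v|\le Q$ both hold at one of $x,y$. It follows that $|u+v|\le1$ and $uv\le1/(4\kappa_n^2)$. Therefore

$$g_{\theta'}(x)-g_{\theta'}(y)=|\theta'-t|\,|u+v|\le|\theta'-\theta|\,\varphi(t),\qquad \varphi(t)=\min\Big\{1,\frac1{2\kappa_n\sqrt{t(1-t)}}\Big\}.$$

Both regrets between $g_\theta$ and $g_{\theta'}$ are thus at most $|\theta'-\theta|$ times the maximum of $\varphi$ between $\theta$ and $\theta'$. Apply the triangle inequality along increasingly fine partitions of $[0,1]$. Since $\varphi$ is continuous,

$$L\cdot d(g_0,g_1)\le\int_0^1\varphi\le\frac{\pi}{2\kappa_n}.$$

We also have $U\cdot d(g_0,g_1)\ge1$, which completes the proof. ∎

### A.2 Upper Bounds

*Proof of Theorem 2.* The function $\lambda\mapsto\operatorname{sp}(f-\lambda g)$ is non-negative, and is a maximum of affine functions indexed by pairs of deterministic policies. Let $\lambda\geq0$ attain its minimum $w$ on $[0,\infty)$. Let $h=f-\lambda g$, shifted to have range $[0,w]$, and let $\Sigma^+$ and $\Sigma^-$ be its deterministic maximisers and minimisers.

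*Step 1: finding a common level of $g$.* The right derivative at $\lambda$ is $\max_{\Sigma^-}g-\min_{\Sigma^+}g$, and it is non-negative. If $\lambda=0$, this already gives $\operatorname{loss}(f,g)\ge w$.

If $\lambda>0$, the left derivative $\min_{\Sigma^-}g-\max_{\Sigma^+}g$ is non-positive. The intervals spanned by $g(\Sigma^+)$ and $g(\Sigma^-)$ then intersect, so one contains an endpoint of the other. Negating both $f$ and $g$ preserves the loss and exchanges the two sets. We may therefore assume that some $x\in\Sigma^+$ and $y,y'\in\Sigma^-$ satisfy

$$g(y)\le g(x)\le g(y').$$

*Step 2: reducing to one state.* A deterministic policy minimises $h$ exactly when its action minimises the optimal (minimal) action-value function at every state that it visits. Modify $y$ and $y'$ at unvisited states so that this holds at all states. This changes none of their returns.

Now turn $y$ into $y'$ one state at a time. Every intermediate policy lies in $\Sigma^-$. By taking two consecutive ones, we may assume that $y$ and $y'$ agree outside a single state $s$.

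*Step 3: randomising at that state.* For $b\in\{0,1\}^n$, let $y_b$ be the policy in which agent $i$ follows $y'$ if $b_i=1$, and follows $y$ otherwise. Let $z_t$ be the policy in which, at each visit to $s$, each agent independently follows $y'$ with probability $t$. Write $p_b=t^{|b|}(1-t)^{n-|b|}$.

Let $\beta_b=\mathbb E[\gamma^T]\in[0,\gamma]$, where $T\in[1,\infty]$ is the time taken to return to $s$ under $y_b$. For any reward, let $r_b$ be the expected discounted reward collected before this return. Then

$$V^{y_b}(s)=\frac{r_b}{1-\beta_b},\qquad V^{z_t}(s)=\frac{\sum_b p_br_b}{\sum_b p_b(1-\beta_b)}.$$

All these policies agree until they first reach $s$. Under every reward, the return of $z_t$ is therefore the average of the returns of the $y_b$, with weights proportional to $p_b(1-\beta_b)$.

Let $\mu=t^n+(1-t)^n\ge2^{1-n}$. The all-0 and all-1 vectors $b$ have total weight at least

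$$\frac{(1-\gamma)\mu}{(1-\gamma)\mu+1-\mu}=\frac{1-\gamma}{1/\mu-\gamma}\ge\frac1{\kappa_n}.$$

Since $h(y)=h(y')=0$, we get $h(z_t)\le(1-1/\kappa_n)w$ for every $t$. By continuity, some $t$ has $g(z_t)=g(x)$. For this $t$,

$$\operatorname{loss}(f,g)\ge f(x)-f(z_t)=h(x)-h(z_t)\ge w/\kappa_n.$$

*Sharpness.* In the consensus game, $P-\lambda(P-Q)$ takes the values $1-\lambda$, $\lambda$ and $0$. Its span is thus at least $1/2$, while $\operatorname{loss}(P,P-Q)\le1/(2\kappa_n)$. For $n=1$, sharpness follows from (2). ∎

*Proof of Theorem 3.* Let $f$ and $g$ have range $[0,1]$, and let $\epsilon=\operatorname{Reg}(f,g)$. By (2), it suffices to bound the span of $u=f-g$ by the stated multiple of $\epsilon$.

Take $\lambda$ from Theorem 2. Then $|1-\lambda|\le\operatorname{sp}(f-\lambda g)\le\kappa_n\epsilon$, so $\operatorname{sp}(u)\le2\kappa_n\epsilon$.

For the second bound we may assume $n\geq2$. If $g(z)=\alpha g(z_1)+(1-\alpha)g(z_2)$ with $\alpha\in[0,1]$, then

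$$|u(z)-\alpha u(z_1)-(1-\alpha)u(z_2)|\le\kappa_n\epsilon, \tag{3}$$

because the left side is unchanged when $u$ is replaced by $f-\lambda g$. If the three policies differ only for a set of $m$ agents, then (3) holds with $\kappa_m$. Indeed, fixing the other agents gives an $m$-agent game in which the loss is at most $\epsilon$.

Let $x^-$ and $x^+$ be deterministic policies that minimise and maximise $g$. Then $f(x^-)\le\epsilon$ and $f(x^+)\ge1-\epsilon$, so $|u(x^\pm)|\le\epsilon$. Let $x^0$ follow $x^+$ for $\lceil n/2\rceil$ agents and $x^-$ for the rest. By (3), $|u(x^0)|\le(\kappa_n+1)\epsilon$. The values of $u$ at $x^-,x^0,x^+$ therefore lie in an interval $I$ of length $(\kappa_n+2)\epsilon$.

For any policy $y$, the value $g(y)$ lies between $g(x^0)$ and one of $g(x^\pm)$. On the segment joining those two policies there is a $z$ with $g(z)=g(y)$, and hence $|u(y)-u(z)|\le\epsilon$. At most $\lceil n/2\rceil$ agents vary on this segment, so $u(z)$ is within $\kappa_{\lceil n/2\rceil}\epsilon$ of $I$. Thus $\operatorname{sp}(u)\le(\kappa_n+2\kappa_{\lceil n/2\rceil}+4)\epsilon$. ∎

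## B Proofs for Local Interactions

### B.1 Lower Bounds

Consider a group of $m\ge2k$ agents, where $k\geq2$ and agent $i$ chooses action 1 with probability $x_i$. In this subsection, let

$$P(x)=\binom mk^{-1}\sum_{|S|=k}\ \prod_{i\in S}x_i,\qquad Q(x)=P(\mathbf 1-x),\qquad\beta=k^2/m.$$

Both $P$ and $(P-Q)/2$ have order $k$ and span 1.

**Lemma 2.** *If the coordinates of $x$ have mean $t$, then $t^k-\beta t^{k-1}(1-t)\le P(x)\le t^k$. Moreover, $\operatorname{Reg}(P,P-Q)\le(2k+1)\beta2^{-k}$.*

*Proof.* The upper bound on $P$ is Maclaurin's inequality. For the lower bound, draw $k$ coordinates without replacement. Given the first $j$ draws, the next has mean at least $(mt-j)/(m-j)\ge t-2j(1-t)/m$. Hence

$$P(x)\ge\prod_{j=0}^{k-1}\big(t-2j(1-t)/m\big)_+\ge t^k-\beta t^{k-1}(1-t).$$

As in the proof of Theorem 1, it remains to bound $\mu=\min\{P(x)-P(y),\,Q(x)-Q(y)\}$. Let $x$ and $y$ have means $s$ and $t$. We may assume that $\mu>0$ and, by exchanging the two actions, that $s\le t$. Since $\mu\le\min\{s^k,(1-s)^k\}\le2^{-k}$, we may also assume that $k\beta\le1$. We have

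$$0<\mu\le s^k-t^k+\beta t^{k-1}(1-t).$$

If $t\le1/2$, this gives $\mu\le\beta2^{-k}$. If $t>1/2$, we combine it with $t^k-s^k\ge(t-s)t^{k-1}$ to get $1-s\le(1+\beta)(1-t)$. The bounds for $Q$ then give

$$\mu\le\big((1+\beta)^k-1\big)(1-t)^k+\beta(1-t)^{k-1}t\le(2k+1)\beta2^{-k}.\qquad∎$$

*Proof of the lower bound in Theorem 4.* Rescale $M$ so that $\operatorname{Reg}\le d\le D\cdot\operatorname{Reg}$. Take three disjoint groups of $m=\lfloor n/3\rfloor\ge n/4$ agents. Let $u_j$ and $v_j$ be the rewards $P$ and $(P-Q)/2$ for group $j$. By Lemma 2,

$$\operatorname{Reg}(u_j,v_j)\le\epsilon:=10k^32^{-k}/n.$$

Let $g$ maximise $N$ among these six rewards, and say that it belongs to group 3. For $j=1,2$, put

$$w_j=\frac{N(g)}{N(u_j)}u_j-\frac{N(g)}{N(v_j)}v_j.$$

Then $M(w_j)\le N(g)D\epsilon$. Also $\operatorname{sp}(w_j)\ge1/4$, because

$$\tfrac12w_j(\mathbf 0)+\tfrac12w_j(\mathbf 1)-w_j(\tfrac12\mathbf 1)=\frac{N(g)}{N(u_j)}\big(\tfrac12-2^{-k}\big)\ge\tfrac14.$$

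Consider the rewards $h=\alpha_1\hat w_1+\alpha_2\hat w_2$ with $|\alpha_1|+|\alpha_2|=1$. Each has span 1, since the groups are disjoint, and satisfies $M(h)\le4N(g)D\epsilon$. The function $N(g+h)-N(g-h)$ is odd and continuous on this connected set, so it vanishes at some $h$. By convexity, $N(g+h)=N(g-h)\ge N(g)$ there. Therefore

$$d(g+h,g-h)=2M(h)/N(g+h)\le8D\epsilon.$$

Since $g$ and $h$ depend on disjoint agents, one policy maximises both and another minimises both. These two policies are tied under $g-h$, so $\operatorname{Reg}(g+h,g-h)=1$. Thus $D\ge1/(8\epsilon)$. ∎

*Proof of the lower bound in Theorem 5.* Let the group consist of the first $m=n-1$ agents, and let $\eta=k/m$. Put $f=\frac1m\sum_{i\le m}x_i$ and $g=P+\eta x_n$.

Since $t^{k-1}(1-t)\le1/k$, Lemma 2 gives $|g-f^k|\le\eta$. As $\operatorname{sp}(g)\geq1$, we get $\operatorname{Reg}(g,f)\le2\eta$. The policies $(\eta^{1/k}\mathbf 1,0)$ and $(\mathbf 0,1)$ are tied under $g$, so $\operatorname{Reg}(f,g)\ge\eta^{1/k}$. Now apply (1). ∎

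### B.2 The Span Metric

In this subsection, $\|\cdot\|$ is the supremum norm on $[0,1]$. We use Markov's inequality, which states that $\|q'\|\le2j^2\|q\|$ for a polynomial $q$ of degree at most $j$.

For $q(z)=a\prod_{i=1}^j(z-z_i)$, let $\nu(q)=|a|\prod_i(2+|z_i|)$. Then $\nu$ is multiplicative, and $|q(z)|\le\nu(q)$ whenever $|z|\le2$.

**Lemma 3.** *The inequality $|q|\ge32^{-j}\nu(q)$ holds at some point of $[0,1]$, and on the whole circle $|z|=R$ for some $R\in[1,2]$.*

*Proof.* We may assume $q\neq0$. If $I$ is $[0,1]$ or $[1,2]$, and $\zeta\in\mathbb C$, then

$$\int_I\log|t-\zeta|\,dt\ge\log\frac{2+|\zeta|}{32}.$$

Indeed, the integral is always at least $\int_{-1/2}^{1/2}\log|t|\,dt=-1-\log2$, which suffices if $|\zeta|\le3$. If $|\zeta|>3$, then $|t-\zeta|\ge(2+|\zeta|)/5$.

Summing over $\zeta=z_i$ gives the first claim. Summing over $\zeta=|z_i|$ gives the second, because $|z-z_i|\ge\big||z|-|z_i|\big|$. ∎

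*Proof of the upper bound in Theorem 4.* Let $f,g\in\mathcal R_k$ have range $[0,1]$, and let $\epsilon=\operatorname{Reg}(f,g)$. Choose joint actions $x^-$ and $x^+$ that minimise and maximise $g$. Identify $z\in[0,1]^n$ with the policy in which agent $i$ plays $x_i^+$ with probability $z_i$, and $x_i^-$ otherwise. Put

$$F(s)=f(s\mathbf 1),\qquad G(s)=g(s\mathbf 1),\qquad W=F''G'-F'G''.$$

Here $F$ and $G$ have degree at most $k$, with $G(0)=0$ and $G(1)=1$. Markov's inequality for $G-\frac12$ gives $1\le\|G'\|\le k^2$.

*Step 1: $\|W\|\le2^{O(k)}n\epsilon$.* Assume $W\ne0$, and let $\theta=32^{-3k}$. Apply Lemma 3 to $s(1-s)G'(s)W(s)$, which has degree at most $3k$. Each factor is bounded by its own $\nu$, so we obtain a point $s\in[0,1]$ with

$$s(1-s)\ge\theta,\qquad|G'(s)|\ge\theta\|G'\|,\qquad|W(s)|\ge\theta\|W\|.$$

Let $\delta=\theta/(16k^2)$ and $I=[s-\delta,s+\delta]$. By Markov's inequality, $|G'|\ge\theta/2$ and $|W|\ge\theta\|W\|/2$ on $I$. The function $\phi=F\circ(G|_I)^{-1}$ is therefore defined within $\delta\theta/2$ of $G(s)$. Since $\phi''\circ G=W/(G')^3$, its second derivative has constant sign and magnitude at least $\theta\|W\|/(2k^6)$.

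Let $\xi$ be uniform on $\{-1,1\}^n$, let $r=\delta\theta^2/k^2$, and let $z=s\mathbf 1+r\xi$. The polynomial $t\mapsto g(s\mathbf 1+t\xi)$ maps $[-\theta,\theta]$ into $[0,1]$, so its derivative has magnitude at most $k^2/(2\theta)$ there. Thus $|g(z)-G(s)|\le\delta\theta/2$. This means that $z$ is tied under $g$ with $s'\mathbf 1$ for some $s'\in I$, and so

$$|f(z)-\phi(g(z))|\le\epsilon.$$

Both rewards are affine in each coordinate. Hence $\mathbb Ef(z)=F(s)=\phi(G(s))$ and $\mathbb Eg(z)=G(s)$. By orthogonality of the monomials in $\xi$,

$$\operatorname{Var}g(z)\ge r^2\sum_i\big(\partial_ig(s\mathbf 1)\big)^2\ge r^2G'(s)^2/n\geq r^2\theta^2/n.$$

Taylor's theorem now gives

$$\epsilon\ge\big|\mathbb E\phi(g(z))-\phi(G(s))\big|\ge\frac{\theta\|W\|}{4k^6}\cdot\frac{r^2\theta^2}{n}.$$

Since $1/r$ and $1/\theta$ are $2^{O(k)}$, the claim follows.

*Step 2: bounding the distance.* Apply Lemma 3 to $G'$ to get a circle $|z|=R$, and let $\lambda=F'(R)/G'(R)\in\mathbb R$. Integrate $(F'/G')'=W/(G')^2$ from $R$ along arcs of length at most 7. On the circle, this gives

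$$|F'-\lambda G'|\le7\cdot32^{2k}\,\nu(W)/\nu(G')\le\Delta:=7\cdot32^{4k}\|W\|.$$

Here we used $\nu(G')\ge1$ and, by Lemma 3, $\nu(W)\le32^{2k}\|W\|$.

By the maximum principle the same bound holds on $[0,1]$, so $F-\lambda G$ has span at most $\Delta$ there. Since $F(1)-F(0)\in[1-2\epsilon,1]$, we have $|1-\lambda|\le\Delta+2\epsilon$. Hence $F-G$ has span at most $2\Delta+2\epsilon$.

Every policy is tied under $g$ with some $s\mathbf 1$, so $d_{\rm sp}(f,g)\le2\Delta+4\epsilon\le C^kn\epsilon$. Together with (2), this completes the proof. ∎

### B.3 The Chain Metric

We will prove the following estimate, whose constant does not depend on the dimension.

**Proposition 2.** *Let $q_0,\dots,q_T$ be non-constant polynomials of degree at most 2 on a compact convex set $X$ of finite dimension. Define regret and span over $X$. Let $\epsilon_j=e(q_j,q_{j+1})$ and $\rho=\sum_j\epsilon_j$. Then, with an absolute implied constant,*

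$$\operatorname{Reg}(q_T,q_0)=O\Big(\rho+\sqrt{\rho\cdot d_{\rm sp}(q_T,q_0)}\Big).$$

The idea is that a cheap chain can substantially change only one coefficient of a quadratic. We will repeatedly use that, for all $x,y$,

$$\min\{\hat q(x)-\hat q(y),\ \hat q'(y)-\hat q'(x)\}\le e(q,q'). \tag{4}$$

Indeed, if both terms are positive, then each is bounded by the corresponding regret. Primes in this subsection do not denote derivatives.

Translate $X$ so that $q_0$ is minimised at $-v$ and maximised at $v$, and work in the linear span of $X$. Let $\|\cdot\|$ be the supremum norm on $X$. Call $q$ *anchored* if $q(0)=0$ and $q(v)-q(-v)=2$. Any $q$ with $q(v)>q(-v)$ can be anchored by a positive affine transformation, which affects neither $\operatorname{Reg}$ nor $d_{\rm sp}$.

An anchored quadratic can be written uniquely as

$$q=\ell+a\ell^2+E,$$

where $\ell$ is linear with $\ell(v)=1$, and $E$ is a quadratic form with $E(v)=0$. Explicitly,

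$$\ell(x)=4q(x/2)-q(x),\qquad a=\frac{q(v)+q(-v)-2q(0)}{q(v)-q(-v)}. \tag{5}$$

A bound on $\|q\|$ thus gives bounds on $\|\ell\|$, $|a|$ and $\|E\|$, and conversely.

Let $\delta=(|a|-\frac12)_+$. Since $q(tv)=t+at^2$, this measures the failure of $q$ to be monotone between $-v$ and $v$. Once $q_0$ is anchored, it has $\|q_0\|\le2$ and $\delta=0$.

**Lemma 4.** *For every $B$ there are $\epsilon_*,K>0$, depending only on $B$, with the following property. Let $q$ be anchored with $\|q\|\le B$, and let $q'$ be a non-constant quadratic with $\epsilon=e(q,q')\le\epsilon_*$. Then $q'$ can be anchored, after which*

$$\|\ell-\ell'\|,\quad\|E-E'\|,\quad\|aE-a'E'\|,\quad|\delta^2-\delta'^2|\ \le\ K\epsilon.$$

*Proof.* Implied constants in this proof depend only on $B$.

*Anchoring.* Rescale $q$ and $q'$ to functions $p$ and $p'$ with range $[0,1]$. Then $p(v)-p(-v)\ge1/B$.

Let $z_1$ maximise $p+p'$. If $x$ maximises $p$, then $p'(z_1)-p'(x)\ge p(x)-p(z_1)$, so (4) gives $p(z_1)\ge1-\epsilon$. Likewise $p'(z_1)\ge1-\epsilon$, and both functions are at most $\epsilon$ at a minimiser $z_0$ of $p+p'$.

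Parametrise the segment from $z_0$ to $z_1$ by $[0,1]$. By Markov's inequality, $p$ is 4-Lipschitz on it. There is therefore an open subinterval of length at least $(1/B-2\epsilon)/4$ on which $p(-v)+\epsilon<p<p(v)-\epsilon$. By (4), on this subinterval

$$p'(-v)-\epsilon\le p'\le p'(v)+\epsilon.$$

The quadratic $p'$ has span at least $1-2\epsilon$ on the segment. For small $\epsilon_*$, Lagrange interpolation shows that it has span $\Omega(1)$ on the subinterval. Hence $p'(v)-p'(-v)=\Omega(1)$, and $q'$ can be anchored with $\|q'\|=O(1)$.

*The first three bounds.* The situation is now symmetric, so assume that $\operatorname{Reg}(q,q')=\epsilon$. Then $q$ varies by $O(\epsilon)$ on each level set of $q'$.

Fix $x\in X$. Pull both functions back to the triangle $\{(t,u):u\ge0,\ |t|+u\le1\}$ by the map $(t,u)\mapsto tv+ux\in X$. They become quadratics with bounded coefficients. Let

$$\Lambda=\partial_tq\,\partial_uq'-\partial_uq\,\partial_tq',$$

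and let $\mu$ be the largest magnitude of its coefficients. All norms on bivariate quadratics are equivalent, so $|\Lambda|=\Omega(\mu)$ at some point of a fixed closed disc in the interior of the triangle. Since the gradient of $\Lambda$ is $O(\mu)$, the same holds on a disc of radius $\Omega(1)$ around that point.

Follow the bounded vector field $(\partial_uq',-\partial_tq')$ from this point. The path stays in the disc for time $\Omega(1)$. Along it, $q'$ is constant and $q$ has derivative $\Lambda$. Therefore $\mu=O(\epsilon)$.

The constant term of $\Lambda$ is $\ell'(x)-\ell(x)$, which proves the first bound. Now change coordinates to $(s,u)$, where $s=t+\ell(x)u$. This map has determinant 1 and bounded coefficients. In these coordinates $E=\alpha su+\beta u^2$ and $E'=\alpha'su+\beta'u^2$, while $\ell=s$ and $\ell'=s+O(\epsilon)u$. Up to coefficients of size $O(\epsilon)$,

$$\Lambda=(1+2as+\alpha u)(\alpha's+2\beta'u)-(1+2a's+\alpha'u)(\alpha s+2\beta u).$$

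The linear terms show that $\alpha-\alpha'$ and $\beta-\beta'$ are $O(\epsilon)$. The quadratic terms then show that $(a-a')\alpha$ and $(a-a')\beta$ are $O(\epsilon)$. Evaluating at $(s,u)=(\ell(x),1)$ shows that $E(x)-E'(x)$ and $(a-a')E(x)$ are $O(\epsilon)$. This proves the second and third bounds.

*The last bound.* By symmetry, assume that $\delta>\delta'$. We may also assume that $a>0$, since we can replace $q(tv),q'(tv)$ by $-q(-tv),-q'(-tv)$.

Let $c=(1+\delta+\delta')/2$ and $t_1=1-1/c\in(-1,1)$. The polynomial $t+ct^2$ takes equal values at $-1$ and $t_1$, so

$$q(-v)-q(t_1v)=(a-c)(1-t_1^2),\qquad q'(t_1v)-q'(-v)=(c-a')(1-t_1^2).$$

Both $a-c$ and $c-a'$ are at least $(\delta-\delta')/2$, and $1-t_1^2=(\delta+\delta')/c^2$. By (4), $\delta^2-\delta'^2=O(\epsilon)$. ∎

*Proof of Proposition 2.* Write $q_0=\ell+a_0\ell^2+E$. Choose an absolute constant $B$ that bounds $\|q'\|$ for every anchored $q'$ with $\|\ell'-\ell\|,\|E'-E\|,\delta'\le1$, and take $\epsilon_*,K$ from Lemma 4. Since regret is at most 1, we may assume that $\rho\le\min\{\epsilon_*,1/K\}$.

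By induction, Lemma 4 then applies to every step of the chain, because the accumulated changes are at most $K\rho\le1$. Every $q_j$ can thus be anchored as $\ell_j+a_j\ell_j^2+E_j$, with $\|q_j\|\le B$ and $|a_j|\le3/2$. Moreover,

$$\|\ell_j-\ell\|,\ \|E_j-E\|,\ \|a_jE_j-a_0E\|=O(\rho), \tag{6}$$

$$q_{j+1}=q_j+(a_{j+1}-a_j)\ell_j^2+O(\epsilon_j). \tag{7}$$

Let $\sigma=|a_T-a_0|\le2$. By (6), $\sigma\|E\|=O(\rho)$. The formula for $a$ in (5) can also be applied to $\hat q_0$ and $\hat q_T$, where its denominators are at least $1/B$. This gives $\sigma=O(d_{\rm sp}(q_T,q_0))$.

Take any $x,y$ with $q_0(x)\le q_0(y)$ and $q_T(x)>q_T(y)$, and let $h=|\ell(x)-\ell(y)|=O(1)$. By (6),

$$q_T(x)-q_T(y)=O(\sigma h+\rho).$$

Since $\operatorname{sp}(q_T)\ge2$ and $\sigma h=\sqrt{\sigma\cdot\sigma h^2}$, it suffices to prove that

$$\sigma h^2=O(\rho). \tag{8}$$

Let $\zeta>0$ be a sufficiently small absolute constant. If $\|E\|+\rho\ge\zeta h^2$, then (8) follows from $\sigma\|E\|=O(\rho)$ and $\sigma\le2$. Suppose instead that $\|E\|+\rho<\zeta h^2$. The implied constants below do not depend on $\zeta$.

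Parametrise the segment between $x$ and $y$ by $t\in[-1,1]$, so that $\ell=m+ht/2$ on it, where $m=O(1)$. For any $c$, we have on this segment

$$\ell+c\ell^2=\text{const}+(1+2cm)ht/2+ch^2t^2/4. \tag{9}$$

The difference of $q_j$ between the endpoints is therefore $(1+2a_jm)h+O(\zeta h^2)$. By the choice of $x$ and $y$, some convex combination of these differences for $j=0$ and $j=T$ vanishes. Hence some $c_0$ between $a_0$ and $a_T$ satisfies $1+2c_0m=O(\zeta h)$.

Let $I$ be the set of all $c$ between $a_0$ and $a_T$ with $|c-c_0|\le\zeta h$. Then

$$|I|\ge\min\{\sigma,\zeta h\}\ge\zeta\sigma h/2.$$

Every $c\in I$ has $1+2cm=O(\zeta h)$. Thus $|cm|\ge1/4$, and both $|c|$ and $|m|$ are $\Omega(1)$.

Let $I_j$ be the part of $I$ between $a_j$ and $a_{j+1}$. These intervals cover $I$. Suppose that $I_j$ is non-empty, and let $c$ be its midpoint. By (6) and (9), on the segment we have

$$q_j+(c-a_j)\ell_j^2=\text{const}+\frac{ch^2}4\big(t^2+O(\zeta)\big).$$

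By the intermediate value theorem, this function takes the same value at $t=\frac12$ and at some $t'=-\frac12+O(\zeta)$. Let $\Gamma$ be the value of $\ell_j^2$ at $\frac12$ minus its value at $t'$. Then $\Gamma=mh+O(\zeta h)$, so $|\Gamma|=\Omega(h)$.

The corresponding difference for $q_j$ is $(a_j-c)\Gamma$. By (7), the difference for $q_{j+1}$ is $(a_{j+1}-c)\Gamma+O(\epsilon_j)$. The numbers $a_j-c$ and $a_{j+1}-c$ have opposite signs and magnitude at least $|I_j|/2$. Therefore (4) gives $|I_j|h=O(\epsilon_j)$.

Summing over $j$ gives $\zeta\sigma h^2/2\le|I|h=O(\rho)$, which proves (8). ∎

*Proof of the upper bound in Theorem 5.* Consider any chain in $\mathcal R_2$ from $g$ to $f$, with total cost $\rho$. Since $d_{\rm sp}$ is symmetric, Appendix B.2 gives $d_{\rm sp}(q_j,q_{j+1})\le C^2n\epsilon_j$ for each step. By the triangle inequality, $d_{\rm sp}(f,g)\le C^2n\rho$.

Proposition 2, with $X=\prod_i\Delta(\mathcal A_i)$, now gives $\operatorname{Reg}(f,g)=O(\sqrt n\,\rho)$. Taking the infimum over chains, we obtain

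$$d_{\rm ch}(f,g)\le\operatorname{Reg}(f,g)\le O(\sqrt n)\cdot d_{\rm ch}(f,g).\qquad∎$$
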